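\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\title{Universality of sums-of-squares cones\\ and the size of exact membership certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
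\maketitle

\begin{abstract}
We study exact certificates of membership in the cone of sums-of-squares (SOS) polynomials, without weights or constraints. We show that every semidefinite feasibility problem can be converted in polynomial time into the question of whether one densely encoded polynomial in two variables is SOS. The same holds for quartics in many variables. Exact SOS membership is therefore equivalent to general semidefinite feasibility already in two variables, where nonnegativity is decidable in polynomial time. We then prove unconditional lower bounds on certificates written in binary. For every large $j$ there are rational polynomials of bit size polynomial in $j$ that lie in the interior of the SOS cone, but all of whose rational Gram matrices, and all of whose rational dual certificates for the log-determinant barrier, have at least $2^j$ bits. These polynomials can be taken to be quartic, or to have eleven variables. On the boundary of the cone, the bound for Gram matrices holds in two variables. One ingredient is a family of polynomials in three variables whose distance from the boundary of the SOS cone is positive but doubly exponentially small.
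\end{abstract}

\section{Introduction}

Consider a polynomial $f$ in $n$ variables, of degree at most $2d$, and let $m_d$ be the vector of monomials of degree at most $d$. Then $f$ belongs to the cone $\Sigma_{n,d}$ of sums-of-squares (SOS) polynomials exactly when its set of \emph{Gram matrices}
\[
\Gram(f)\defeq\{Q\succeq0\mid m_d^\T Qm_d=f\}
\]
is non-empty. A rational Gram matrix is an exact \emph{primal} certificate of membership. Davis and Papp \cite{DP22} showed that suitable vectors of the dual cone are exact certificates too, and Lee, Papp and Varga \cite{LPV} extended these \emph{dual certificates} to general convex cones. Each interior point has an open set of dual certificates, so rational ones always exist and can be found numerically.

This leaves open how long an exact certificate has to be. General semidefinite programs (SDPs) may have only solutions of exponential bit size. The SDP that describes $\Gram(f)$ looks much more benign. Its feasible set is bounded, its constraints are fixed zero-one equations with disjoint supports, and the input appears only on the right-hand side. Moreover, for fixed $n$, nonnegativity can be decided in polynomial time \cite{Ren92}. One may hope that exact SOS certification is equally tractable, at least for fixed $n$, or at least in the interior of the cone. We show that it is instead as hard as general semidefinite feasibility, and that the certificates can be exponentially long.

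Our first main result is a universality theorem (Theorem~\ref{thm:universal}): every compact rational spectrahedron is a linear image of $\Gram(f)$ for a \emph{bivariate} polynomial $f$, and also for a quartic one. Given a bound on the spectrahedron, $f$ can be computed in polynomial time. The proof occupies Sections~\ref{sec:normal} and~\ref{sec:universal}.

The polynomials so obtained lie on the boundary of the cone, whereas the theory of dual certificates concerns its interior. In Section~\ref{sec:thin} we construct interior points that are doubly exponentially close to the boundary (Theorem~\ref{thm:thin}). Three variables suffice for this, although the distance of a positive form in a fixed number of variables from the boundary of the cone of \emph{nonnegative} forms is never less than singly exponential.

In Section~\ref{sec:complexity} we combine the two constructions. Exact SOS membership is polynomial-time equivalent to semidefinite feasibility, both for bivariate and for quartic polynomials. For quartics, and in eleven variables, this remains true under the promise that the input is not on the boundary (Theorem~\ref{thm:complete}).

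Section~\ref{sec:size} contains our second main result (Theorem~\ref{thm:size}): for quartics, and in eleven variables, some interior points have only exponentially long rational Gram matrices and dual certificates. For Gram matrices of boundary points, two variables suffice. These bounds use no complexity-theoretic assumption.

\paragraph{Relation to prior work}
Rational univariate SOS polynomials have weighted SOS decompositions of polynomial bit size \cite{MSS19}, so the number of variables in our bivariate lower bound cannot be reduced. Davis and Papp \cite{DP24} bound the bit size of dual certificates in terms that include the distance from the boundary. Our results show that no bound polynomial in the input size alone is possible. G\"artner, Magron and Vallentin \cite{GMV26} treat \emph{weak} (approximate) SOS membership in polynomial time; our subject is the exact problem.

Exponentially long solutions of general SDPs go back to Khachiyan; see \cite{PT}. O'Donnell \cite{OD17} and Raghavendra and Weitz \cite{RW17} found SOS proofs that require exponentially many bits. Their proofs are modulo specially designed systems of constraints in a growing number of variables, while our examples have no constraints. Scheiderer \cite{Sch16} found rational SOS polynomials with no rational Gram matrix; see \cite{CPSV} for a survey of the sets $\Gram(f)$.

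Several of our tools are classical. Example~\ref{ex:pinned} is a two-sided form of Khachiyan's repeated squaring. Lemma~\ref{lem:rankone} uses the fact, familiar in operator theory, that a space of matrices is cut out by rank-one equations after tensoring with a large identity matrix. The link between matrix completion and sums of squares on unions of subspaces appears in \cite{BSV17}, and \eqref{eq:coons} is a Coons-type interpolant. The functionals of Section~\ref{sec:thin} are combinations of Cayley--Bacharach functionals, of the kind Blekherman \cite{Ble12} derived from Hilbert's method.

\paragraph{Background: certificates and bit sizes}
Polynomials are encoded densely in the monomial basis, and $\size(\cdot)$ denotes the total binary length of a rational object. We write $\poly$ for a quantity bounded by a fixed polynomial in the size of the data and the integer parameters at hand. A rational object of size $\poly$ is \emph{short}. We identify a symmetric matrix $Y$ with the quadratic form $Y[c]=c^\T Yc$, and put $\theta_d\defeq m_d^\T m_d$.

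The dual cone $\Sigma_{n,d}^*$ consists of the linear functionals $\ell$ whose moment matrix $\Lambda(\ell)=\ell(m_dm_d^\T)$ is positive semidefinite. For such $\ell$, and polynomials $p,p'$ of degree at most $d$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\ell(p^2)=0\quad\Longrightarrow\quad\ell(pp')=0 .
\end{equation}
An SOS polynomial lies in the interior $\Sigma_{n,d}^\circ$ if and only if no nonzero $\ell\in\Sigma_{n,d}^*$ vanishes on it.

\begin{definition}[\cite{DP22,LPV}]\label{def:cert}
Let $g$ and $H$ be the gradient and the Hessian of $-\ln\det\Lambda(\cdot)$. A vector $y\in(\Sigma_{n,d}^*)^\circ$ is an \emph{H-certificate} of $f$ if $H(y)^{-1}f\in\Sigma_{n,d}^*$. It is a \emph{B-certificate} of $f$ if $(H(y)+g(y)g(y)^\T)^{-1}f\in\Sigma_{n,d}^*$.
\end{definition}

\begin{proposition}[\cite{DP22,LPV}]\label{prop:cert}
Every $f\in\Sigma_{n,d}^\circ$ has a rational B-certificate, and every B-certificate is an H-certificate. If $y$ is an H-certificate of $f$, then
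\begin{equation}\label{eq:reconstruct}
\Lambda(y)^{-1}\,\Lambda\big(H(y)^{-1}f\big)\,\Lambda(y)^{-1}\in\Gram(f).
\end{equation}
\end{proposition}

We also need two standard estimates.

\begin{proposition}\label{prop:bounds}
\leavevmode
\begin{enumerate}
\item \textup{\cite{PK97}} A feasible rational linear matrix inequality of size $s$ has a real solution of norm at most $2^{2^{\poly(s)}}$.
\item \textup{\cite{JPT13}} Suppose that a system of rational quadratic equations and non-strict inequalities, of size $s$, defines a compact set on which some coordinate is positive. Then that coordinate is at least $2^{-2^{\poly(s)}}$ on the set.
\end{enumerate}
\end{proposition}

\section{A normal form for semidefinite systems}\label{sec:normal}

Let $A:\bS^m\to\R^p$, $A(X)=(\langle A_i,X\rangle)_{i=1}^p$, be a rational surjective linear map. For $b\in\R^p$ and $\delta\ge0$, define
\begin{gather*}
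\cA_b\defeq\{X\in\bS^m\mid A(X)=b\},\\
\cS_b(\delta)\defeq\{X\in\bS^m\mid 0\preceq X\preceq(1+\delta)I,\ \|A(X)-b\|_\infty\le\delta\}.
\end{gather*}
We write $\cS_b=\cS_b(0)$ and call $(A,b)$ a \emph{boxed system}. We fix a short linear map $b\mapsto X_b\in\cA_b$.

A linear matrix inequality $M(x)\succeq0$ whose solutions satisfy $\|M(x)\|\le\beta$ becomes a boxed system if we set $X=M(x)/\beta$ and describe the range of this affine map by independent equations.

\begin{example}[a doubly exponentially small constant]\label{ex:pinned}
For $J\ge1$, let $\tau_J\defeq2^{-31\cdot2^J}$ and consider
\begin{gather*}
x_0=2^{-31},\qquad x_J=\zeta,\qquad z_0=2^{31}\zeta,\qquad z_J=1,\\
\begin{pmatrix}1&x_i\\x_i&x_{i+1}\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\zeta&z_i\\z_i&z_{i+1}\end{pmatrix}\succeq0\qquad(0\le i<J).
\end{gather*}
The first chain gives $\zeta\ge\tau_J$. The second gives $z_{i+1}/\zeta\ge(z_i/\zeta)^2$, hence $\zeta\le\tau_J$. So there is exactly one solution. It is rational, its entries lie in $[0,1]$, and $\zeta=\tau_J$. This is a boxed system of size $\poly(J)$, in which $\zeta=\zeta(X)$ is twice an entry of $X$.
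\end{example}

\begin{lemma}\label{lem:boxed}
Feasibility of rational linear matrix inequalities reduces in polynomial time to feasibility of rational boxed systems.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:bounds}, for some $J=\poly$, a feasible inequality $M_0+\sum_iv_iM_i\succeq0$ has a solution with $|v_i|\le1/\tau_J$. Add the constraints $\zeta M_0+\sum_iv_iM_i\succeq0$ and $|v_i|\le1$ to Example~\ref{ex:pinned}. The new system has a short bound, and it is feasible exactly when the original one is.
\end{proof}

Next we replace the equations by rank-one equations whose vectors are generated by three-term relations. Let $W=\R^m\otimes\R^m$ and $r=2m^2$, and identify $\R^r$ with $W\oplus W$. For $X\in\bS^m$, put
\[
Y_X\defeq\begin{pmatrix}I&I\otimes(2X-I)\\ I\otimes(2X-I)&I\end{pmatrix}\in\bS^r .
\]
The eigenvalues of $Y_X$ are those of $2X$ and of $2(I-X)$. Hence $Y_X\succeq0$ if and only if $0\preceq X\preceq I$. Also, $X=E^\T Y_XE$, where $Ex=\frac12(e_1\otimes x,\,e_1\otimes x)$.

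\begin{lemma}\label{lem:rankone}
One can compute in polynomial time nonzero vectors $c_1,\dots,c_N\in\Q^r$, the first $r$ of which are the standard basis, with the following properties.
\begin{enumerate}
\item For each $i>r$ there is a three-element set $\Delta_i$, with largest element $i$, such that the vectors $c_a$ $(a\in\Delta_i)$ are pairwise independent and span a plane $\Pi_i$.
\item For every $b$, a matrix $Y\in\bS^r$ satisfies $Y[c_a]=Y_{X_b}[c_a]$ for all $a$ if and only if $Y=Y_X$ for some $X\in\cA_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a square matrix $B$ acting on $W$, consider the equations $u^\T Bv=u^\T(I\otimes(2X_b-I))v$ for the following pairs $(u,v)$:
\[
(e_i\otimes e_k,\ e_j\otimes e_l),\qquad
\big((e_i+e_j)\otimes e_k,\ (e_i-e_j)\otimes e_l\big),\qquad
\Big(\sum_i e_i\otimes e_i,\ \sum_i e_i\otimes C^\T e_i\Big).
\]
In the first two families $i\ne j$. In the third, $C$ runs over $A_1,\dots,A_p$ and a basis of the skew-symmetric matrices. The first two families say that $B=I\otimes B_0$ for some $B_0$. For such $B$, the third family prescribes $\langle C,B_0\rangle$. Together they say that $B=I\otimes(2X-I)$ with $X\in\cA_b$.

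Rescale each $u$ and $v$ so that its first nonzero coordinate is $1$. List the standard basis of $\R^r$, and then the sums of two distinct basis vectors from the same copy of $W$. For each pair, list the successive partial sums of the expansions of $(u,0)$ and of $(0,v)$ in the standard basis, and then the vector $(u,v)$. Omit repetitions.

Each vector after the first $r$ is a combination, with nonzero coefficients, of two independent earlier ones. This is the first claim. The equations at the listed vectors within one copy of $W$ say that the corresponding diagonal block of $Y$ is $I$. The remaining equations are then the above equations for the off-diagonal block.
\end{proof}

\section{Universality of sums-of-squares cones}\label{sec:universal}

The third part of the next theorem is a stability statement that will be needed to pass to the interior of the cone.

\begin{theorem}[Universality Theorem]\label{thm:universal}
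Given $A$, one can compute in polynomial time a rational affine map $b\mapsto f_b$ into the polynomials of degree at most $2d_0$ in $n$ variables, a rational linear map $\pi$, and a rational affine map $\iota$, with the properties below. One may require either $n=2$ or $d_0=2$.
\begin{enumerate}
\item For every $b\in\R^p$, we have $\pi(\Gram(f_b))=\cS_b$. In particular, $f_b$ is SOS if and only if $\cS_b\neq\emptyset$.
\item If $X\in\cS_b$, then $\iota(X)\in\Gram(f_b)$ and $\pi(\iota(X))=X$.
\item Let $d\ge d_0$ in the bivariate case, and $d=2$ in the quartic case. Then $\pi$ extends to a short linear map on matrices indexed by $m_d$, such that for rational $b$ and $0\le\varepsilon\le1$,
\[
\pi\big(\Gram(f_b+\varepsilon\theta_d)\big)\subseteq\cS_b\big(2^{\poly}\varepsilon^{1/(2d)}\big).
\]
Here $\poly$ is polynomial in $\size(A,b)$ and $d$.
\end{enumerate}
\end{theorem}

In the bivariate case, we draw the configuration of Lemma~\ref{lem:rankone} on a grid in the $(t,s)$-plane. The column $t=a$ represents the vector $c_a$, and the row $s=i$ represents the plane $\Pi_i$. Throughout this section, $1\le a\le N$ and $r<i\le N$. Let
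\[
\omega(t,s)\defeq\prod_a(t-a)\prod_i(s-i),\qquad
L\defeq\{q\in\bS^r\mid q[c_a]=0\text{ for all }a\}.
\]

\begin{lemma}\label{lem:grid}
One can compute in polynomial time $u\in\Q[t,s]^r$, nonzero rational polynomials $\psi_a,\varphi_i$ with only real roots, and affine maps $\lambda_i:\R\to\Pi_i$, such that:
\begin{enumerate}
\item $u(a,s)=\psi_a(s)c_a$ and $u(t,i)=\varphi_i(t)\lambda_i(t)$;
\item $\psi_a(0)\ne0$, and $\psi_a(i)\ne0$ whenever $a\in\Delta_i$;
\item $\omega^2$ divides $q[u]$ for every $q\in L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\psi_a(s)=\prod_{i:\,a\notin\Delta_i}(s-i)^2$, which gives the second property.

The three vectors $c_a$ $(a\in\Delta_i)$ satisfy a single linear relation, and its coefficients are nonzero. The same is true of the values of affine functions at the three points $a\in\Delta_i$. Hence there is an affine map $\lambda_i$ such that $\lambda_i(a)$ is a nonzero multiple of $c_a$ for each $a\in\Delta_i$. Let $\varphi_i(t)=\chi_i(t)\prod_{a\notin\Delta_i}(t-a)^2$, where the cubic $\chi_i$ has its values on $\Delta_i$ chosen so that
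\[
\varphi_i(a)\lambda_i(a)=\psi_a(i)c_a\qquad\text{for all }a.
\]
For $a\notin\Delta_i$ both sides vanish. Adding a large short multiple of $\prod_{a\in\Delta_i}(t-a)$ to $\chi_i$ makes it change sign within distance $1/3$ of each $a\in\Delta_i$. Its roots are then real.

Let $\eta_a$ be the Hermite interpolation polynomial that equals $1$ at $a$, vanishes at the other points of $\{1,\dots,N\}$, and has zero derivative at all these points. Define
\[
v_i(t)=\varphi_i(t)\lambda_i(t)-\sum_{a\in\Delta_i}\eta_a(t)\psi_a(i)c_a\in\Pi_i
\]
and
\begin{equation}\label{eq:coons}
u(t,s)=\sum_a\eta_a(t)\psi_a(s)c_a+\sum_i\eta_i(s)v_i(t).
\end{equation}
We have $v_i(a)=0$ for all $a$, and $v_i'(a)=0$ for $a\notin\Delta_i$. The first property follows, and so do the relations
\[
\partial_tu(a,s)\in\sum_{i:\,a\in\Delta_i}\Pi_i,\qquad
\partial_su(t,i)=\sum_{a\in\Delta_i}\eta_a(t)\psi_a'(i)c_a\in\Pi_i .
\]
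A form $q\in L$ vanishes at three pairwise independent vectors of $\Pi_i$, so its bilinear form vanishes on $\Pi_i\times\Pi_i$. Therefore $q[u]$ and $\partial_tq[u]$ vanish on each column, while $q[u]$ and $\partial_sq[u]$ vanish on each row. This is the third property.
\end{proof}

For the rest of this section, put $\rho=\varepsilon^{1/(2d)}$. We let $O_*(\alpha)$ denote a number, vector or coefficient array of Euclidean norm at most $2^{\poly}\alpha$.

\begin{lemma}\label{lem:divide}
Let $\varphi$ be a short nonzero polynomial with only real roots, let $e\in\{0,1\}$, and assume $\deg\varphi+e\le d$. If a vector $P$ of univariate polynomials of degree at most $d$ satisfies
\[
\|P(t)\|\le2^{\poly}\big(|\varphi(t)|(1+|t|)^e+\rho^d(1+|t|)^d\big)\qquad(t\in\R),
\]
then $P=\varphi S+O_*(\rho)$ for a vector $S$ of polynomials of degree at most $e$.
\end{lemma}
\begin{proof}
If $\rho=0$, compare degrees and orders of vanishing. Let $\rho>0$. A vector polynomial of degree at most $d$ that is bounded by $\beta$ on $[t_0-h,t_0+h]$ has $j$th Taylor coefficient at $t_0$ of norm at most $2^{O(d)}\beta h^{-j}$.

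On $[-1/\rho,1/\rho]$ we have $P=O_*(\rho^{-\deg\varphi-e})$. So the coefficients of $P$ in degrees above $\deg\varphi+e$ are $O_*(\rho)$. If $t_0$ is a root of $\varphi$ of multiplicity $\mu$, then $P=O_*(\rho^\mu)$ on $[t_0-\rho,t_0+\rho]$. So the Taylor coefficients at $t_0$ of order less than $\mu$ are $O_*(\rho)$.

Delete the terms of degree above $\deg\varphi+e$ and divide by $\varphi$. The remainder is the Hermite interpolant of $O_*(\rho)$ data at the roots of $\varphi$. The distinct roots of a short polynomial have magnitude at most $2^{\poly}$ and are at least $2^{-\poly}$ apart. Hence the remainder is $O_*(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Write $y_a=Y_{X_b}[c_a]$. For $X\in\bS^m$, let $q_X=Y_{X_{A(X)}}-Y_X$. This form belongs to $L$, depends affinely on $X$, and is $O_*(1)$ when $0\preceq X\preceq I$.

\emph{Two variables.} Let $d_0=\max(\deg u,\deg\omega)$ and $v=m_{d_0-\deg\omega}$. By Lemma~\ref{lem:grid}, there is a short linear map $M$ from $L$ to the symmetric matrices with $q[u]=M(q)[\omega v]$. Choose a short $R$ with $R\ge\|M(q_X)\|$ whenever $0\preceq X\preceq I$, and set
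\[
f_b\defeq Y_{X_b}[u]+R\,\|\omega v\|^2 .
\]
For $X\in\cS_b$, the identity
\begin{equation}\label{eq:iota2}
f_b=Y_X[u]+\big(RI+M(q_X)\big)[\omega v]
\end{equation}
defines a Gram matrix $\iota(X)$.

Conversely, let $Q\in\Gram(f_b+\varepsilon\theta_d)$ and $P=Q^{1/2}m_d$, so that $\|P\|^2=f_b+\varepsilon\theta_d$. Put
\[
\xi_a=P(a,0)/\psi_a(0),\qquad \Xi=(\xi_1,\dots,\xi_r).
\]
On column $a$ we have $f_b=y_a\psi_a^2$. Hence $\|\xi_a\|^2=y_a+O_*(\rho)$, and Lemma~\ref{lem:divide} gives $P(a,s)=\psi_a(s)\xi_a+O_*(\rho)$.

On row $i$ we have $f_b=\varphi_i^2\,Y_{X_b}[\lambda_i]$. Hence $P(t,i)=\varphi_i(t)S_i(t)+O_*(\rho)$ with $S_i$ affine. At the crossings with the columns $a\in\Delta_i$ we obtain
\[
\lambda_i(a)=\frac{\psi_a(i)}{\varphi_i(a)}\,c_a,\qquad
S_i(a)=\frac{\psi_a(i)}{\varphi_i(a)}\,\xi_a+O_*(\rho).
\]
Both $\lambda_i$ and $S_i$ are affine. So the vectors $\xi_a$ $(a\in\Delta_i)$ satisfy the linear relation of the $c_a$, up to $O_*(\rho)$. Induction on $a$, with at most $N$ steps that each lose a factor $2^{\poly}$, gives $\xi_a=\Xi c_a+O_*(\rho)$. Consequently,
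\begin{equation}\label{eq:nodes}
(\Xi^\T\Xi)[c_a]=y_a+O_*(\rho)\qquad\text{for all }a .
\end{equation}

\emph{Degree four.} Let $q_1,q_2,\dots$ be a short basis of $L$, and write $q_X=2\sum_j\beta_j(X)q_j$. Choose a short $R$ with $R\ge\sum_j\beta_j(X)^2$ whenever $0\preceq X\preceq I$. For $x\in\R^r$, set
\[
f_b(x)\defeq R+Y_{X_b}[x]+\sum_jq_j[x]^2 .
\]
For $X\in\cS_b$, the identity
\begin{equation}\label{eq:iota4}
f_b=Y_X[x]+\sum_j\big(q_j[x]+\beta_j(X)\big)^2+\Big(R-\sum_j\beta_j(X)^2\Big)
\end{equation}
defines a Gram matrix $\iota(X)$. It is affine in $X$, because the terms $\beta_j(X)^2$ cancel.

Conversely, let $Q\in\Gram(f_b+\varepsilon\theta_2)$. Write $Q^{1/2}m_2(x)=P_0+\Xi x+P_2(x)$, with $P_2$ homogeneous of degree two. We have $f_b(tc_a)=R+y_at^2$. The coefficients of $t^0$ and $t^4$ give $P_0=O_*(1)$ and $P_2(c_a)=O_*(\sqrt\varepsilon)$. The coefficient of $t^2$ then gives \eqref{eq:nodes}.

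\emph{Conclusion.} In both cases $\Xi^\T\Xi$ is a short linear function of $Q$. Define $\pi(Q)=E^\T\Xi^\T\Xi E\succeq0$. By \eqref{eq:nodes}, Lemma~\ref{lem:rankone} and Cramer's rule, $\Xi^\T\Xi=Y_X+O_*(\rho)$ for some $X\in\cA_b$. Thus $\pi(Q)=X+O_*(\rho)$. Since $\Xi^\T\Xi\succeq0$, we also have $X\preceq(1+O_*(\rho))I$. This proves the third claim.

For $\varepsilon=0$ the argument is exact and applies to every real $b$, giving $\pi(\Gram(f_b))\subseteq\cS_b$. Finally, the Gram matrices in \eqref{eq:iota2} and \eqref{eq:iota4} have $\Xi^\T\Xi=Y_X$. Hence $\pi(\iota(X))=X$, which completes the first two claims.
\end{proof}

As a first consequence, every real algebraic number can be forced to appear in a certificate.

\begin{corollary}
For every real algebraic number $\alpha$ there is a rational bivariate polynomial that has a Gram matrix over a subfield $\mathbb F\subseteq\R$ if and only if $\alpha\in\mathbb F$. The same holds for quartics.
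\end{corollary}
\begin{proof}
Let $p$ be the minimal polynomial of $\alpha$, and choose rationals $a<\alpha<a'$ such that $[a,a']$ contains no other root of $p$. Consider the functionals $\ell$ on $\R[t]/(p)$ such that $\ell(1)=1$, $\ell(h^2)\ge0$ and $\ell((t-a)(a'-t)h^2)\ge0$ for all $h$. These conditions form a rational linear matrix inequality.

The algebra $\R[t]/(p)$ is a product of copies of $\R$ and $\mathbb C$. The first two conditions therefore make $\ell$ a convex combination of evaluations at real roots, and the third leaves only evaluation at $\alpha$. The resulting boxed system has one solution, and its entries generate $\Q(\alpha)$. Apply Theorem~\ref{thm:universal}, using that $\pi$ and $\iota$ are rational.
\end{proof}

\section{Interior points very close to the boundary}\label{sec:thin}

Call a nonnegative integer \emph{admissible} if it lies in none of the open intervals $(30\cdot2^J,32\cdot2^J)$, $J\ge0$. For instance, every sum of at most four powers of two is admissible. These gaps will be used in Section~\ref{sec:size}.

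\begin{theorem}\label{thm:thin}
Let $k\ge1$. Suppose that either $(n,d)=(k,2)$, or $n=3$ and $d\ge144k$ is odd. In time polynomial in $k$ and $d$ one can compute rational polynomials $p_1,\dots,p_s$ of degree at most $d$ such that $G=\sum_jp_j^2\in\Sigma_{n,d}^\circ$, and such that some $\ell\in\Sigma_{n,d}^*$ has the following properties.
\begin{enumerate}
\item $\ell(G)\le2^{\poly-2^k}$ and $2^{-\poly}\le\ell(1)\le2^{\poly}$.
\item $\ell=\sum_e2^{-e}\ell_e$, where the sum is over polynomially many admissible integers $e$, and the $\ell_e$ are short linear functionals.
\end{enumerate}
In particular, $G-\delta\notin\Sigma_{n,d}$ for some constant $0<\delta\le2^{\poly-2^k}$.
\end{theorem}

\begin{proof}[Proof in the quartic case]
We use the usual example of a polynomial with a tiny minimum,
\[
G=(2w_1-1)^2+\sum_{i<k}(w_{i+1}-w_i^2)^2+w_k^4 .
\]
Evaluation at $w_i=2^{-2^{i-1}}$ is a functional with the two stated properties.

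Suppose that $\ell'\in\Sigma_{k,2}^*$ vanishes on $G$, and let $U$ be the subspace $\{p\mid\ell'(p^2)=0\}$. It contains $w_k^2$, $2w_1-1$ and each $w_{i+1}-w_i^2$. By \eqref{eq:CS}, $w_i^2\in U$ implies $w_i\in U$ and $w_iw_j\in U$ for all $j$. Downward induction on $i$ shows that $U$ contains every monomial. So $\ell'=0$, and $G$ is an interior point.
\end{proof}

In three variables the minimum of a short positive form on the unit sphere is at least $2^{-\poly}$ \cite{JPT13}, so a point evaluation cannot work. We first construct a family of quadratic forms that only just misses the semidefinite cone. We then realize it by functionals supported on closed polygons in $\R^3$.

\subsection{A network with signed weights}

Let $K=4k$. Our network is a multigraph with vertices $T$, $L_1,\dots,L_K$ and $M_1,\dots,M_K$. An edge $z$ carries a weight $\gamma_{vz}$ at each of its two ends $v$. For each $i$ there are six edges:
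\begin{itemize}
\item two edges $M_iT$, with weights $+1$ and $-1$ at $M_i$;
\item two edges $L_iM_i$, with weights $+1$ and $-1$ at $L_i$;
\item one edge $L_iT$;
\item for $i\ge2$, one edge $L_iM_{i-1}$; for $i=1$, a further edge $L_1T$ with weight $-2^{-260}$ at $T$.
\end{itemize}
All weights not mentioned are $1$. For a vector $q\ge0$ indexed by the vertices, define a quadratic form in vertex variables $\phi_v$ and edge variables $x_z$ by
\[
S_q(\phi,x)\defeq\sum_vq_v\sum_{z\ni v}\gamma_{vz}(x_z-\phi_v)^2 .
\]

\begin{lemma}\label{lem:network}
If $q\ge0$ and $S_q\succeq0$, then $q=0$. On the other hand, there is a vector $q$ with $q_T=1$, all of whose entries have the form $2^{-e}$ with $e$ admissible, such that
\begin{equation}\label{eq:almost}
S_q(\phi,x)\ge-2^{-2^{k+8}}\big(\phi_{M_K}^2+\phi_T^2\big)\qquad\text{for all }\phi,x .
\end{equation}
\end{lemma}
\begin{proof}
Let $S_q\succeq0$, and suppose that $i=K$ or $q_{L_{i+1}}=0$. Assign the value $1$ to $M_i$ and to its edges leading to $L_i$ and $L_{i+1}$, and the value $0$ to everything else. The weights $\pm1$ cancel, so $S_q$ vanishes at this point. Its gradient must vanish there too. The partial derivatives for the edges $M_iT$ are $\mp2q_{M_i}$, and those for the edges $L_iM_i$ are $\pm2q_{L_i}$. By downward induction, all $q_{M_i}$ and $q_{L_i}$ are zero. The square of the variable of the exceptional edge now has coefficient $-2^{-260}q_T$, so $q_T=0$.

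For the second claim, let $256=l_1<l_2<\cdots$ enumerate the integers $c\,2^j$ with $c\in\{4,5,6,7\}$ and $j\ge6$. Then $l_{i+1}\le\frac54l_i$ and $l_{K+1}=2^{k+8}$. Put
\[
\kappa_i=2^{-l_i},\qquad q_T=1,\qquad q_{L_i}=\kappa_i,\qquad q_{M_i}=\kappa_{i+1}^{17/32}.
\]
The exponents are admissible, because $\frac{17}{16}\cdot\frac74<\frac{15}8$. Since $\frac85-\frac{17}{32}\ge\frac{17}{16}$, we also have
\[
2q_{L_i}\le q_{M_i}\le\tfrac12,\qquad
\max\big(q_{M_i}^2,\ q_{L_i}^2/q_{M_i}\big)\le2^{-16}\kappa_{i+1}.
\]

Eliminate each edge variable using
\[
\alpha(x-\phi)^2+\beta(x-\phi')^2\ge\frac{\alpha\beta}{\alpha+\beta}(\phi-\phi')^2\qquad(\alpha+\beta>0).
\]
Two parallel edges with coefficients $(\alpha,\beta)$ and $(\alpha,-\beta)$, where $0<2\beta\le\alpha$, contribute together the coefficient $-2\alpha\beta^2/(\alpha^2-\beta^2)\ge-4\beta^2/\alpha$. The exceptional edge contributes $-\kappa_1/15$. With $\lambda_i=\phi_{L_i}-\phi_T$ and $\mu_i=\phi_{M_i}-\phi_T$, we get
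\[
S_q\ge\sum_{i\le K}\frac{\kappa_i}4\lambda_i^2+\sum_{i<K}\frac{\kappa_{i+1}}2(\lambda_{i+1}-\mu_i)^2-2^{-14}\sum_{i\le K}\kappa_{i+1}\big(3\mu_i^2+2\lambda_i^2\big).
\]
For $i<K$, use $\mu_i^2\le2\lambda_{i+1}^2+2(\lambda_{i+1}-\mu_i)^2$. The first two sums then absorb every negative term except $-3\cdot2^{-14}\kappa_{K+1}\mu_K^2$. This proves \eqref{eq:almost}.
\end{proof}

\subsection{Realizing the network in three variables}

Let $R_d$ be the space of polynomials of degree at most $d$ on $\R^3$. Let $I_d(Z)$ be the subspace of those that vanish on a set $Z$.

\begin{lemma}\label{lem:polygons}
For odd $d\ge36K$, one can compute in polynomial time finite sets $Z_v\subset\Q^3$, one for each vertex $v$, and nonzero rationals $\gamma_{vz}$ $(z\in Z_v)$, with the following properties. Put $Z=\bigcup_vZ_v$.
\begin{enumerate}
\item Each edge $z$ of the network is identified with a distinct point of $Z$. This point lies in $Z_v$ exactly for the two ends $v$ of the edge, and $\gamma_{vz}$ is the given weight. Every other point lies in only one $Z_v$ and is called \emph{private}. The set $Z_v$ has $3d\deg(v)$ points.
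\item A function $P$ on $Z$ is the restriction of an element of $R_d$ if and only if
\begin{equation}\label{eq:CB}
\sum_{z\in Z_v}\gamma_{vz}P(z)=0\qquad\text{for every }v .
\end{equation}
\item $I_{2d}(Z)$ is spanned by the products of elements of $I_d(Z)$ with elements of $R_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The polygons.} For each edge $z$ choose a point $c_z\in\mathbb Z^3$, and for each of its ends $v$ choose $a_{vz},b_{vz}\in\mathbb Z^3$. The closed polygon of $v$ has the corners $c_z-a_{vz}$, $c_z+a_{vz}$, $b_{vz}$, taken in this order for each edge $z\ni v$ in turn. Thus two sides cross at their common midpoint $c_z$, which we identify with $z$.

We require that no four corners be coplanar, except for the four that surround a point $c_z$. All other quadruples are affinely independent as formal expressions in the chosen vectors. So the requirement is that polynomially many nonzero cubic polynomials should not vanish. It can be met in polynomial time by fixing one coordinate at a time.

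Let $C_v$ be the union of the projective lines spanned by the sides of the polygon of $v$, and let $C=\bigcup_vC_v$. There are $36K$ lines in total. Two of them meet only if they are consecutive in a polygon or cross at some $c_z$. No three meet pairwise, so no point lies on three lines.

By \cite{DS02}, the ideal of a union of $j$ linear subspaces of projective space is $j$-regular in the sense of Castelnuovo and Mumford. As $d\ge36K$, this has two consequences. First, $I_{2d}(C)$ is spanned by $I_d(C)R_d$. Second, any family of polynomials of degree at most $d$ on the lines of $C$ that agree at the intersection points extends to an element of $R_d$. The same extension property holds for each $C_v$.

\emph{The points.} Label the corners $c_z-a_{vz}$, $c_z+a_{vz}$, $b_{vz}$ by the numbers $-1/\gamma_{vz}$, $1/\gamma_{vz}$, $2$, respectively. Consecutive labels are distinct and nonzero. Parametrize each side by $t\in[0,1]$, in the direction of its polygon. If its labels are $\alpha$ and $\beta$, define on its line
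\[
\chi_v(t)=\big(\alpha(1-t)+\beta t\big)\chi(t).
\]
Here $\chi$ has degree $d-1$, its roots are simple, short and symmetric about $1/2$, and $\chi(0)=\chi(1)=1$. We choose its roots different from all the numbers $\alpha/(\alpha-\beta)$.

The function $\chi_v$ is well defined and nonzero at the corners. It has $d$ simple rational zeros on each line, and it vanishes at $c_z$ for each $z\ni v$. Let $Z_v$ be its zero set.

\emph{The relations.} For $P$ of degree at most $d$ on one line, the residues of $P(t)/(t(1-t)\chi_v(t))$ sum to zero. That is,
\[
\sum_{\chi_v(t)=0}\frac{P(t)}{t(1-t)\chi_v'(t)}=\frac{P(1)}{\chi_v(1)}-\frac{P(0)}{\chi_v(0)} .
\]
The right-hand sides cancel when summed around the polygon. This gives a linear relation among the values of $P$ on $Z_v$, with nonzero coefficients. The coefficient at $c_z$ is $2\gamma_{vz}/\chi(1/2)$. Multiplying by $\chi(1/2)/2$, we obtain \eqref{eq:CB} and the first property.

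The compatible families of polynomials of degree at most $d$ on $C_v$ form a space of dimension $|Z_v|$. Those that vanish on $Z_v$ are the multiples of $\chi_v$. So the relation just found is the only one on $Z_v$. Given a function satisfying \eqref{eq:CB}, interpolate it on each $C_v$. The interpolants agree at the points $c_z$, so they extend to an element of $R_d$. This proves the second property.

Finally, let $F\in I_{2d}(Z)$. The quotient $F/\chi_v$ is a compatible family of degree at most $d$ on $C_v$, so it extends to some $P_v\in R_d$. The function that equals $\chi_v$ on $C_v$ and zero on the other lines extends to some $\tilde\chi_v\in I_d(Z)$. Then $F-\sum_v\tilde\chi_vP_v\in I_{2d}(C)$, and the third property follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin} in three variables]
Choose a private point $o_v$ in each $Z_v$, and call the remaining private points \emph{ordinary}. We define a function $h$ on $Z$ and write $m_{vz}=\gamma_{vz}h(z)$.

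On the edges, let $h=1$. At the ordinary points, choose $h$ so that $m_{vz}\in\{1,2\}$, and so that $h$ is not constant on the ordinary points of $Z_T$. Ordinary points outnumber edges, so $\sum_{z\ne o_v}m_{vz}>0$. Define $h(o_v)$ by $\sum_{z\in Z_v}m_{vz}=0$. Then $h$ has no zero on $Z$, and by Lemma~\ref{lem:polygons} it extends to a short polynomial $h\in R_d$. Let $p_1,\dots,p_s$ consist of $h$ and a short basis of $I_d(Z)$.

Define short functionals on $R_{2d}$ by
\[
\ell_v(F)=\sum_{z\in Z_v}\gamma_{vz}\frac{F(z)}{h(z)} .
\]
They vanish on $G$. For $P\in R_d$, put $x_z=P(z)/h(z)$. By \eqref{eq:CB}, the vectors $x$ that arise are exactly those with $\sum_{z\in Z_v}m_{vz}x_z=0$ for all $v$. Together with $\sum_zm_{vz}=0$, this gives
\begin{equation}\label{eq:star}
\ell_v(P^2)=\sum_{z\in Z_v\setminus\{o_v\}}m_{vz}(x_z-x_{o_v})^2
=\min_{\phi\in\R}\sum_{z\in Z_v\setminus\{o_v\}}m_{vz}(x_z-\phi)^2 .
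\end{equation}

\emph{$G$ is an interior point.} Let $\ell'\in\Sigma_{3,d}^*$ vanish on $G$. By \eqref{eq:CS} and Lemma~\ref{lem:polygons}, $\ell'$ vanishes on $I_{2d}(Z)$. It is therefore a combination of evaluations at the points of $Z$, say with coefficients $\alpha_z$. Since $\ell'$ also vanishes on $hR_d$, the vector $(\alpha_zh(z))_z$ is a combination of the relations \eqref{eq:CB}. Hence $\ell'=\sum_vq_v\ell_v$ for some real $q$. Taking $x$ supported on two ordinary points of $Z_v$ shows that $q_v\ge0$.

Now let any values of the vertex and edge variables be given. Set $x_z=\phi_v$ at the ordinary points of $Z_v$, and determine $x_{o_v}$ from \eqref{eq:CB}. For a corresponding $P$, \eqref{eq:star} gives $0\le\ell'(P^2)\le S_q(\phi,x)$. So $S_q\succeq0$, and $q=0$ by Lemma~\ref{lem:network}.

\emph{The functional $\ell$.} Take $q$ as in \eqref{eq:almost}, and set
\[
\ell(F)=\sum_vq_v\ell_v(F)+2^{-2^{k+8}}\sum_{z\in Z}\frac{F(z)}{h(z)^2} .
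\]
This has the form required in the second property. Also $\ell(G)=|Z|\,2^{-2^{k+8}}$ and $\ell(1)\le2^{\poly}$.

Apply \eqref{eq:star} and \eqref{eq:almost} with $\phi_v=x_{o_v}$. For every ordinary point $z\in Z_T$, we obtain
\[
\ell(P^2)\ge(x_z-x_{o_T})^2 .
\]
Thus $\ell\in\Sigma_{3,d}^*$. For $P=1$ and a point $z$ with $h(z)\ne h(o_T)$, the right-hand side is a short positive rational. Hence $\ell(1)\ge2^{-\poly}$.
\end{proof}

\section{The complexity of exact membership}\label{sec:complexity}

We would like to move $f_b$ into the interior by adding $\varepsilon\theta_d$. A sufficiently small $\varepsilon$ has exponentially many bits, however. The polynomial $G$ can play the role of this constant while remaining short.

\begin{lemma}\label{lem:thicken}
Let $(A,b)$ be a rational boxed system and let $\nu\ge1$ be an integer. In time polynomial in $\size(A,b)$ and $\nu$, one can compute a rational polynomial $F$, either quartic or in eleven variables as desired, with the following properties.
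\begin{enumerate}
\item If $\cS_b\ne\emptyset$, then $F$ lies in the interior of the SOS cone.
\item There are a number $\sigma\in[2^{-\poly},2^{\poly}]$ and short linear maps $\pi_e$, indexed by polynomially many admissible integers $e$, such that
\[
\frac1\sigma\sum_e2^{-e}\pi_e(Q)\in\cS_b\big(2^{-2^\nu}\big)\qquad\text{for every }Q\in\Gram(F).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ be a parameter to be fixed below. Take $f=f_b$ from Theorem~\ref{thm:universal}, and $G=\sum_jp_j^2$ and $\ell$ from Theorem~\ref{thm:thin}. Either take both polynomials quartic, with $d=2$, or take $f$ bivariate and $G$ trivariate, with $d$ the least odd integer that is at least $\max(d_0,144k)$.

Homogenize $f$ and $\theta_d$ to degree $2d$ in variables $x_0,x_1,\dots$, and homogenize $G$ in variables $w_0,w_1,\dots$. Introduce a matrix of variables $z=(z_{ij})$. The substitution $z_{ij}=x_iw_j$ maps the forms of any degree $t$ onto the forms of bidegree $(t,t)$. Its kernel is the ideal generated by the $2\times2$ minors of $z$.

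For each monomial $x^\alpha$ of degree $d$ and each $j$, choose a short preimage of $x^\alpha p_j(w)$. Let $\tilde G(z)$ be the sum of the squares of these preimages and of all products of a minor with a monomial of degree $d-2$. Define
\[
F(z)\defeq f(z_{00},z_{10},\dots)+\tilde G(z).
\]
This is a quartic form, or a form in $3\cdot4=12$ variables, and we dehomogenize it at the end. Under the substitution it becomes
\begin{equation}\label{eq:segre}
f(x)\,w_0^{2d}+\theta_d(x)\,G(w).
\end{equation}

We claim that $\tilde G$ is an interior point. Let $\ell'$ be a functional in the dual cone that vanishes on $\tilde G$. By \eqref{eq:CS}, it vanishes on the degree-$2d$ part of the ideal of minors. So it descends to a functional on forms of bidegree $(2d,2d)$ that is nonnegative on squares. For each $\alpha$, the functional $\ell'(x^{2\alpha}\,\cdot\,)$ is nonnegative on squares and vanishes on $G$, so it is zero. Thus $\ell'$ vanishes on the square of every monomial, and $\ell'=0$. This proves the claim. If $\cS_b\ne\emptyset$, then $f$ is SOS, and the first property follows.

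Next, let $Q\in\Gram(F)$. Under the substitution, the vector $Q^{1/2}m_d$ becomes $\sum_\alpha x^\alpha P_\alpha(w)$ for some vectors $P_\alpha$ of forms. For a linear functional $\lambda$ on forms of degree $2d$ in $w$, define
\[
Q_\lambda\defeq\big(\lambda(P_\alpha^\T P_\beta)\big)_{\alpha,\beta}.
\]
This is a short bilinear function of $(Q,\lambda)$. For $\lambda=\ell$, the matrix is positive semidefinite. Put $\sigma=\ell(w_0^{2d})$ and $\varepsilon=\ell(G)/\sigma$. By \eqref{eq:segre},
\[
Q_\ell/\sigma\in\Gram(f+\varepsilon\theta_d),\qquad\varepsilon\le2^{\poly-2^k}.
\]
For large $k$, Theorem~\ref{thm:universal} gives $\pi(Q_\ell)/\sigma\in\cS_b(\delta)$ with $\log_2\delta\le\poly-2^k/(2d)$. Here $\poly$ and $d$ are polynomial in $\size(A,b)$ and $k$. So some $k$ polynomial in $\size(A,b)$ and $\nu$ makes $\delta\le2^{-2^\nu}$. It remains to put $\pi_e(Q)=\pi(Q_{\ell_e})$.
\end{proof}

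\begin{theorem}\label{thm:complete}
The following problems, with rational and densely encoded input, are equivalent under polynomial-time many-one reductions:
\begin{enumerate}
\item deciding whether a linear matrix inequality has a real solution;
\item deciding whether a polynomial in two variables is SOS;
\item deciding whether a quartic polynomial is SOS.
\end{enumerate}
The first problem is also equivalent to SOS membership for quartics, and for polynomials in eleven variables, under the promise that the input is not on the boundary of the SOS cone.
\end{theorem}
\begin{proof}
Each SOS membership problem is a linear matrix inequality of polynomial size. The reductions from the first problem to the second and third are given by Lemma~\ref{lem:boxed} and Theorem~\ref{thm:universal}.

For the promise problems, consider a boxed system and the pairs $(X,\delta)$ with $0\le\delta\le1$ and $X\in\cS_b(\delta)$. Write the two matrix inequalities as $X=UU^\T$ and $(1+\delta)I-X=VV^\T$. This gives a short quadratic system with a compact solution set. If $\cS_b=\emptyset$, then $\delta>0$ on this set. By Proposition~\ref{prop:bounds}, there is $\nu=\poly(\size(A,b))$ such that $\cS_b=\emptyset$ implies $\cS_b(2^{-2^\nu})=\emptyset$.

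Apply Lemma~\ref{lem:thicken} with this $\nu$. If $\cS_b\ne\emptyset$, then $F$ is an interior point. Otherwise, $F$ has no Gram matrix.
\end{proof}

Tarasov and Vyalyi \cite{TV08} reduced the comparison of numbers given by arithmetic circuits (the problem PosSLP) to semidefinite feasibility. All the problems above are therefore PosSLP-hard. Moreover, if bivariate SOS polynomials had membership certificates of any kind that are short and verifiable in polynomial time, then semidefinite feasibility and PosSLP would belong to NP.

\section{The size of primal and dual certificates}\label{sec:size}

For Gram matrices and dual certificates, we can rule out short certificates unconditionally.

\begin{theorem}\label{thm:size}
For every sufficiently large $j$, the following rational polynomials can be computed in time polynomial in $j$.
\begin{enumerate}
\item A bivariate polynomial that has a rational Gram matrix, but none of size less than $2^j$.
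\item A quartic polynomial, and a polynomial in eleven variables, each of which lies in the interior of its SOS cone but has no rational Gram matrix, H-certificate or B-certificate of size less than $2^j$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:cert}, the polynomials in the second part do have rational certificates of all three kinds.

\begin{proof}
Let $(A,b)$ be the system of Example~\ref{ex:pinned} with $J=2j$, and let $\tau=\tau_J$.

\emph{Two variables.} The only point of $\cS_b$ is rational, so $f_b$ has a rational Gram matrix by Theorem~\ref{thm:universal}. Every Gram matrix $Q$ satisfies $\zeta(\pi(Q))=2^{-31\cdot2^J}$. If $Q$ is rational, the left-hand side has denominator at most $2^{\size(Q)+\poly(J)}$. This proves the first part.

\emph{Gram matrices of interior points.} Consider the pairs $(X,\delta)$ with
\[
0\le\delta\le1,\qquad X\in\cS_b(\delta),\qquad(\zeta(X)-\tau)^2\ge\tau^2/4 .
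\]
Write the matrix inequalities as in the previous proof, and define $\tau$ by $J$ squaring equations. We obtain a short quadratic system with a compact solution set, on which $\delta>0$. By Proposition~\ref{prop:bounds}, there is $\nu=\poly(J)$ such that $|\zeta(X)-\tau|<\tau/2$ on $\cS_b(2^{-2^\nu})$.

Let $F$ be the polynomial of Lemma~\ref{lem:thicken} for this $\nu$. It is an interior point. Let $Q$ be a rational Gram matrix of $F$, of size $\beta$, and put $\zeta_e=\zeta(\pi_e(Q))$. Then
\begin{equation}\label{eq:window}
\tfrac12\sigma\tau<\sum_e2^{-e}\zeta_e<\tfrac32\sigma\tau .
\end{equation}
The numbers $\zeta_e$ have absolute value at most $2^{\beta+\poly}$, and they have a common denominator $D\le2^{\beta+\poly}$.

Every $e$ is admissible. So the sum splits into a head, with $e\le30\cdot2^J$, and a tail, with $e\ge32\cdot2^J$. The head is an integer multiple of $2^{2^J}\tau/D$. The tail has absolute value at most $2^{\beta+\poly-2^J}\tau$.

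Suppose that $\beta\le2^{J-1}$. For large $J$, the tail is smaller than $\sigma\tau/2$ in absolute value. By \eqref{eq:window}, the head then lies strictly between $0$ and $2\sigma\tau$. This is impossible, because $2^{2^J}/D>2\sigma$. Hence
\begin{equation}\label{eq:long}
\size(Q)>2^{J-1}.
\end{equation}

\emph{Dual certificates.} Let $y$ be a rational H-certificate of $F$; this includes the case of B-certificates. Formula \eqref{eq:reconstruct} yields a rational Gram matrix $Q$. The Hessian is given by
\[
H(y)v=\Lambda^*\big(\Lambda(y)^{-1}\Lambda(v)\Lambda(y)^{-1}\big),
\]
where $\Lambda^*$ is the adjoint of $\Lambda$. So $Q$ is obtained from $y$ and $F$ by a bounded number of products, Kronecker products and inversions of matrices of order $\poly(J)$. Cramer's rule gives $\size(Q)\le\poly(J)\size(y)$. With \eqref{eq:long}, we conclude that $\size(y)\ge2^{2j-1}/\poly(j)\ge2^j$ for large $j$.
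\end{proof}

\section{Discussion}

SOS cones were the first example in the theory of dual certificates, and they appear to be very special linear images of the semidefinite cone. For exact computation, Theorem~\ref{thm:complete} shows that they already represent the general case. It also reverses the usual relationship between nonnegativity and its SOS relaxation. In two variables the former is decidable in polynomial time, while the latter is decidable in polynomial time only if every semidefinite feasibility problem is.

Theorem~\ref{thm:size} marks a limit of numerical certification. The cone of dual certificates of an interior point is full-dimensional, but it need not contain any short vector. No algorithm that writes out a Gram matrix or a certificate of Definition~\ref{def:cert} in binary can run in polynomial time on all interior points, whether the degree is fixed at four or the number of variables at eleven. Polynomial bounds must involve an additional parameter, such as the distance from the boundary.

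Our lower bounds do not apply to nonnegativity certificates with polynomial denominators, or to certificates whose entries are given by arithmetic circuits. We also do not claim that eleven is the least number of variables for interior points. It arises from combining a construction in two variables with one in three. Whether every rational point of $\Sigma_{2,d}^\circ$ has a short dual certificate remains open.

\end{document}
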